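\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\def\rR{{\mathbb R}}
\def\cC{{\mathbb C}}
\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\D{{\mathcal D}}
\def\F{{\mathcal F}}
\def\Fc{{\mathcal F}_{\mathrm{curv}}}
\def\Fp{{\mathcal F}_{\mathrm{peak}}}
\def\Fs{{\mathcal F}_{\mathrm{sub}}}
\def\L{{\mathcal L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Blind Non--Parametric Field Estimation with Misplaced, Noisy, Binary Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of a smooth field from noisy one--bit readings is studied when every sensor lies at an unobserved random offset from its recorded position. The distributions of the offsets and of the noise are both unknown, and there are no anchors, repeated readings, or instruments. It is shown that the resulting blur can be removed blindly if the fusion center knows the dither thresholds. For localized fields of smoothness $s>2$ in $d$ dimensions with a unique non--degenerate maximum, and zero--mean offsets of size at most $\sigma$, an estimator is proposed whose integrated mean squared error (MSE) is $O(n^{-2s/(2s+d)}+\min\{\sigma,1/\log n\}^{2s})$. It does not use $\sigma$, and it is consistent even if the offsets do not shrink. Both for fixed and for polynomially small $\sigma$, this is the minimax rate with infinite precision sensing and known, least favorable, offset and noise distributions. For small $\sigma$ it suffices that the Hessian of the field be non--singular at one point. If the thresholds are hidden, the minimax rate is instead $n^{-2s/(2s+d)}+\sigma^4$.
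\end{abstract}

\section{Introduction}

In \cite{WI}, Wang and Ishwar considered a field sampled by $n$ randomly deployed sensors, each of which compares one noisy sample with a random threshold and reports one bit. They showed that neither the quantization nor ignorance of the noise distribution changes the minimax rate over a Sobolev class. Their fusion center does have one exact piece of information, namely the position of every sensor. The sensitivity of the integrated MSE to location uncertainty was left as an open problem.

The present paper treats that problem under the same ignorance that \cite{WI} allows for the noise. The location errors are zero--mean and bounded by $\sigma$, and their distribution is otherwise arbitrary and unknown. The mean reading is then an unknown field convolved with an unknown kernel. The results are as follows.

(i) If the thresholds are hidden from the fusion center, as in \cite{WI}, the minimax integrated MSE is of order $n^{-2s/(2s+d)}+\sigma^4$ for every $s>2$ (Theorem~\ref{thm:lower}). No number of sensors and no amount of smoothness removes the floor $\sigma^4$.

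(ii) If the thresholds are revealed, the same bits give $n^{-2s/(2s+d)}+\sigma^{2s}$ for all fields whose Hessian is non--singular somewhere (Theorem~\ref{thm:upper}(i)). The location errors may thus be as large as the resolution $n^{-1/(2s+d)}$ of the reconstruction at no cost in rate.

(iii) For localized fields with a unique non--degenerate maximum, there is no floor at all. The integrated MSE is $O((\log n)^{-2s})$ when $\sigma$ is fixed, even if $\sigma$ exceeds the diameter of the support of the field (Theorem~\ref{thm:upper}(ii)).

The highlight is that the rates in (ii), for polynomially small $\sigma$, and in (iii) cannot be improved in the worst case by an oracle which receives real--valued samples and knows both distributions (Corollaries~\ref{cor:small} and \ref{cor:fixed}). Some condition on the field is needed for each result (Proposition~\ref{prp:need}).

The mechanism is that the data reveal every power of the field blurred by the \emph{same} kernel. A suitable polynomial in the field, of degree about $\log n$, is a spike of width $1/\log n$ at the peak. Comparing two candidate explanations of the data, one can exchange their unknown kernels for these spikes. This turns large location errors into small ones. For small errors, a rigidity property of differential operators determines the moments of the kernel.

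In the sensing literature, Masry and Ishwar \cite{MI} refined \cite{WI} with exact error expressions and central limit theorems, for known locations. Nordio, Chiasserini, and Viterbo \cite{NCV} analyze linear reconstruction of bandlimited fields under location errors. Kumar \cite{K} and Mallick and Kumar \cite{MK} recover bandlimited fields from samples at unknown locations with a known distribution.

In statistics, the unquantized version of our model is regression with Berkson errors. The non--parametric theory assumes a known error distribution \cite{DHQ,Me10} or an instrumental variable \cite{Sch}. For parametric models, L.~Wang \cite{LW} obtains identification from the first two conditional moments. Schennach and Hu \cite{SH} prove identification without side information in the different model of classical measurement error. We know of no earlier consistency theorem or minimax rate for non--parametric Berkson regression with both distributions unknown and no side information, even for unquantized data.

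Several ingredients are borrowed. Expansions in the moments of a small measurement error appear in \cite{Ch,EZ}, and the growth of the sample variance with the squared slope is familiar from timing jitter \cite{So}. The elimination of a common unknown factor by a cross--relation comes from blind channel identification \cite{XLTK}. Compact support is used to overcome the zeros of a kernel in \cite{Me07}. Moments are estimated from known random thresholds in \cite{LML}.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} presents the estimator and its performance, and Section~\ref{sec:rates} derives the minimax rates. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:setup}

\textbf{Field Model:} Let $\D=[-1,1]^d$ and $\D_0=[-\frac12,\frac12]^d$. Fix $s>2$ and let $m\ge2$ be the largest integer less than $s$. The norm $\|h\|_{C^s}$ is the sum of the supremum norms on $\rR^d$ of the derivatives of order at most $m$ and the $(s-m)$--H\"older seminorms of those of order $m$. Let $\F$ be the set of $f:\rR^d\to[-a,a]$ with $\|f\|_{C^s}\le L$. For $\gamma>0$ we consider two subclasses.
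\begin{itemize}
\item $\Fc$ consists of the $f\in\F$ with $\max_{x\in\D}|\det\nabla^2f(x)|\ge\gamma^d$.
\item $\Fp$ consists of the $f\in\F$ which vanish outside $\D_0$ and satisfy, for some $x_f\in\D_0$,
\begin{equation}\label{eq:peak}
f(x)\le f(x_f)-\gamma|x-x_f|^2\qquad\mbox{for all }x\in\D.
\end{equation}
\end{itemize}
Note that $\Fp\subset\Fc$. The position and shape of the peak are unknown, and any number of lower peaks is allowed.

\textbf{Random Sensor Deployment:} The recorded positions $X_1,\ldots,X_n$ are independent and identically distributed (iid) on $\D$. Their density $p_X$ is known and bounded away from $0$ and $\infty$.

\textbf{Location Errors:} Sensor $i$ actually lies at $X_i+U_i$. The $U_i$ are iid and unobserved. Their distribution $p_U$ is an unknown member of $\mathcal P_U(\sigma)$, the set of zero--mean distributions on the ball of radius $\sigma\le\frac14$. The numbers $\frac12$ and $\frac14$ are fixed only for definiteness. What matters for $\Fp$ is that $\D$ extends beyond the $\sigma$--neighborhood of the support.

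\textbf{Additive Noise:} The samples are $Y_i=f(X_i+U_i)+Z_i$. The $Z_i$ are iid with an unknown distribution $p_Z\in\mathcal P_Z$, the set of zero--mean distributions on $[-b,b]$, where $b>0$. Thus $|Y_i|\le c:=a+b$.

\textbf{Binary Quantization:} Sensor $i$ transmits $B_i=\mathrm{sgn}(Y_i-T_i)$, where the $T_i$ are iid uniform on $[-c,c]$. All the variables $X_i,U_i,Z_i,T_i$ are independent. The thresholds are \emph{hidden} if the fusion center observes $(X_i,B_i)$, and \emph{revealed} if it observes $(X_i,T_i,B_i)$. Revealing them costs no transmission if they come from a shared seed or are recorded at manufacture.

\textbf{Minimax Integrated MSE:} Let $\|\cdot\|$ be the norm of $\mathbf L^2(\D)$, and let $\Fs$ be $\Fc$ or $\Fp$. Define
\[
R_n^{\mathrm{rev}}(\sigma)=\inf_{\hat f_n}\ \sup_{p_U\in\mathcal P_U(\sigma)}\ \sup_{p_Z\in\mathcal P_Z}\ \sup_{f\in\Fs}\eE\|\hat f_n-f\|^2
\]
for revealed thresholds, and define $R_n^{\mathrm{hid}}(\sigma)$ in the same way for hidden ones. The oracle benchmark is
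\[
R_n^{\mathrm{or}}(\sigma)=\sup_{p_U\in\mathcal P_U(\sigma)}\ \sup_{p_Z\in\mathcal P_Z}\ \inf_{\hat f_n}\ \sup_{f\in\Fs}\eE\|\hat f_n-f\|^2,
\]
where the estimator observes the real--valued pairs $(X_i,Y_i)$ and may depend on $p_U$ and $p_Z$. Clearly $R_n^{\mathrm{or}}\le R_n^{\mathrm{rev}}\le R_n^{\mathrm{hid}}$.

Throughout, $n\ge2$ and $r:=n^{-s/(2s+d)}$. Unless stated otherwise, the letter $C$ and the constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d,s,a,b,L,\gamma$, and $p_X$.

\section{Main Results}\label{sec:main}

To a triple $\theta=(f,p_U,p_Z)$ we associate its conditional moments
\[
M_\theta(x):=\left(\eE\left[\Big(\frac{f(x+U)+Z}{2c}\Big)^j\right]\right)_{j\ge1}.
\]
This is an element of $\mathbf L^2(\D;\ell^2)$, whose norm is also written $\|\cdot\|$.

\subsection{Proposed estimator}

For every polynomial $F$, integration over $T$ gives
\[
\eE\big[\tfrac12(F(c)+F(-c))+cF'(T)B\,\big|\,Y\big]=F(Y).
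\]
Hence the sequence
\[
\mathbf B_i:=\Big(2^{-j}\big[\tfrac12(1+(-1)^j)+j(T_i/c)^{j-1}B_i\big]\Big)_{j\ge1}
\]
is bounded in $\ell^2$ and satisfies $\eE[\mathbf B_i|X_i]=M_\theta(X_i)$.

Partition $\D$ into $\lceil n^{1/(2s+d)}\rceil^d$ equal cubes. Let $\{\phi_l\}$ be a real orthonormal basis of the functions which are polynomials of degree at most $m$ on each cube. We first apply the series estimator of \cite{WI} to the $\mathbf B_i$:
\begin{equation}\label{eq:series}
\hat M(x):=\frac1n\sum_{i=1}^n\frac{\mathbf B_i}{p_X(X_i)}\sum_l\phi_l(X_i)\phi_l(x).
\end{equation}
We then choose $\theta'=(g,p_V,p_{Z'})\in\Fs\times\mathcal P_U(\frac14)\times\mathcal P_Z$ to minimize, to within $r^2$, the criterion
\begin{equation}\label{eq:crit}
\|\hat M-M_{\theta'}\|^2+r\,\eE|V|^s,
\end{equation}
and set $\hat f_n:=g$. The choice is made measurable by searching a fixed countable set of triples for which the pairs $(M_{\theta'},\eE|V|^s)$ are dense. The estimator does not use $\sigma$, $p_U$, or $p_Z$.

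\subsection{Integrated MSE upper bounds}

\begin{theorem}\label{thm:upper}
\textbf{(Blind Correction of Location Errors)} The following hold for all $\sigma\in[0,\frac14]$, $p_U\in\mathcal P_U(\sigma)$, $p_Z\in\mathcal P_Z$, and $f\in\Fs$.
\begin{itemize}
\item[(i)] If $\Fs=\Fc$, then $\eE\|\hat f_n-f\|^2\lesssim n^{-2s/(2s+d)}+\sigma^{2s}$.
\item[(ii)] If $\Fs=\Fp$, then $\eE\|\hat f_n-f\|^2\lesssim n^{-2s/(2s+d)}+\min\{\sigma,1/\log n\}^{2s}$.
\end{itemize}
\end{theorem}

The theorem rests on two deterministic stability results. The first concerns small errors and uses only $m$ moments. The second concerns errors of any admissible size and is proved by reduction to the first.

\begin{proposition}\label{prp:small}
Let $f\in\Fc$, $g\in\F$, and $p_Z,p_{Z'}\in\mathcal P_Z$. Let $U,V$ be zero--mean random vectors with $\eE|U|^s,\eE|V|^s\le\tau^s$. If
\[
\big\|\eE(f(\cdot+U)+Z)^i-\eE(g(\cdot+V)+Z')^i\big\|\le\delta\qquad\mbox{for }1\le i\le m,
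\]
then $\|f-g\|\lesssim\delta+\tau^s$.
\end{proposition}

\begin{proposition}\label{prp:large}
Let $\theta=(f,p_U,p_Z)$ and $\theta'=(g,p_V,p_{Z'})$ belong to $\Fp\times\mathcal P_U(\frac14)\times\mathcal P_Z$. If $\|M_\theta-M_{\theta'}\|\le\delta$ with $0<\delta\le\frac12$, then $\|f-g\|\lesssim(\log(1/\delta))^{-s}$.
\end{proposition}

\subsection{Almost sure convergence and identifiability}

\begin{corollary}\label{cor:as}
\textbf{(Almost Sure Convergence)} Let $\Fs=\Fp$. For every fixed $f\in\Fp$, $p_U\in\mathcal P_U(\frac14)$, and $p_Z\in\mathcal P_Z$, almost surely $\hat f_n\to f$ uniformly on $\D$.
\end{corollary}

Smoothness is needed only for the rates. The model is identified without it.

\begin{proposition}\label{prp:id}
Let $f,g$ be continuous with compact support, and suppose that $f$ attains its maximum at exactly one point. Let $U,V,Z,Z'$ be independent, bounded, and zero--mean. If $f(x+U)+Z$ and $g(x+V)+Z'$ have the same distribution for every $x\in\rR^d$, then $f=g$, $p_U=p_V$, and $p_Z=p_{Z'}$.
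\end{proposition}

\section{Minimax Integrated MSE Decay Rates}\label{sec:rates}

In this section we assume $\gamma\le\gamma_0(d,s,a,L)$, so that the classes contain a field with room for perturbations.

\begin{theorem}\label{thm:lower}
\textbf{(Converse Bounds)} The following hold for both classes and all $\sigma\in[0,\frac14]$.
\begin{itemize}
\item[(i)] $R_n^{\mathrm{or}}(\sigma)\gtrsim n^{-2s/(2s+d)}+(\sigma/\log n)^{2s}$.
\item[(ii)] If $\sigma\le n^{-\epsilon}$, then $R_n^{\mathrm{or}}(\sigma)\gtrsim\sigma^{2s}$, with a constant which also depends on $\epsilon>0$.
\item[(iii)] $R_n^{\mathrm{hid}}(\sigma)\asymp n^{-2s/(2s+d)}+\sigma^4$.
\end{itemize}
\end{theorem}

Combining Theorems~\ref{thm:upper} and \ref{thm:lower} gives the next two corollaries.

\subsection{Vanishing location errors}

\begin{corollary}\label{cor:small}
Fix $\epsilon>0$. For both classes and all $\sigma\le n^{-\epsilon}$,
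\[
R_n^{\mathrm{rev}}(\sigma)\asymp R_n^{\mathrm{or}}(\sigma)\asymp n^{-2s/(2s+d)}+\sigma^{2s}.
\]
\end{corollary}

The risks increase with $\sigma$. The rate for exact locations is therefore retained if and only if $\sigma=O(n^{-1/(2s+d)})$ for revealed thresholds, and if and only if $\sigma=O(n^{-s/(4s+2d)})$ for hidden ones. For a planar field with $s=4$, these tolerances are $n^{-1/10}$ and $n^{-1/5}$.

\subsection{Location errors of fixed size}

\begin{corollary}\label{cor:fixed}
For $\Fp$ and fixed $\sigma\in(0,\frac14]$,
\[
R_n^{\mathrm{rev}}(\sigma)\asymp R_n^{\mathrm{or}}(\sigma)\asymp(\log n)^{-2s},\qquad R_n^{\mathrm{hid}}(\sigma)\asymp1.
\]
\end{corollary}

When $\sigma\to0$ more slowly than every power of $n$, our bounds on $R_n^{\mathrm{rev}}$ and $R_n^{\mathrm{or}}$ differ by a factor of at most $O((\log n)^{2s})$. Note also that the corollaries compare worst cases. For a particular benign $p_U$, the oracle can do better.

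\subsection{Fields outside the two classes}

\begin{proposition}\label{prp:need}
Suppose that $p_U$ and $p_Z$ are unknown but the real--valued pairs $(X_i,Y_i)$ are observed.
\begin{itemize}
\item[(i)] For every $\sigma\in(0,\frac14]$ there are two different smooth fields supported in $\D_0$, each with exactly two non--degenerate global maxima, which no number of sensors can distinguish.
\item[(ii)] If $d\ge2$ and $\sigma\le n^{-1/8}$, the minimax integrated MSE over all of $\F$ is $\gtrsim\sigma^4$.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:as}}

Let $\theta$ be the true triple and let $\delta_0:=\|\hat M-M_\theta\|$.

\begin{lemma}\label{lem:mom}
For every $p\ge1$, $\eE\delta_0^p\le C_pr^p$.
\end{lemma}

\begin{IEEEproof}
Let $h\asymp n^{-1/(2s+d)}$ be the side of the cubes. The mean of $\hat M$ is the coordinatewise projection of $M_\theta$ onto the span of $\{\phi_l\}$. Since $|f+Z|\le c$, the $j$th coordinate of $M_\theta$ has $C^s$ norm $O(j^{m+1}2^{-j})$. Taylor's theorem gives $\|\eE\hat M-M_\theta\|\lesssim h^s\asymp r$.

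Since $\sum_l\phi_l(x)^2\lesssim h^{-d}$, the estimate (\ref{eq:series}) is an average of $n$ iid vectors of norm $O(h^{-d/2})$ in a Hilbert space. Thus $\eE\|\hat M-\eE\hat M\|^2\lesssim h^{-d}/n\asymp r^2$. By McDiarmid's inequality, this norm exceeds its mean by $zr$ with probability at most $e^{-z^2/C}$.
\end{IEEEproof}

Let $\theta'$ be the selected triple and let $\delta_1:=\|\hat M-M_{\theta'}\|$. By (\ref{eq:crit}),
\[
\delta_1^2+r\,\eE|V|^s\le\delta_0^2+r\sigma^s+r^2.
\]
Consequently
\[
\eE|V|^s\le\delta_0^2/r+\sigma^s+r,\qquad \|M_\theta-M_{\theta'}\|\le\delta_0+\delta_1\le2\delta_0+r+\sqrt{r\sigma^s}.
\]
Since $\sqrt{r\sigma^s}\le r+\sigma^s$, Proposition~\ref{prp:small} gives $\|\hat f_n-f\|\lesssim\delta_0+\delta_0^2/r+r+\sigma^s$ for either class. Lemma~\ref{lem:mom} then bounds the integrated MSE by $O(r^2+\sigma^{2s})$, which proves (i).

Now let $\Fs=\Fp$. On the event $\{\delta_0\le\sqrt r\}$ we have $\|M_\theta-M_{\theta'}\|\le4\sqrt r$. Proposition~\ref{prp:large} then gives $\|\hat f_n-f\|\lesssim(\log n)^{-s}$, a bound which is trivial for small $n$. The complementary event has probability at most $C_pr^{p/2}$, and the error is always bounded. Taking $p=4$ proves (ii).

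For large $p$ these probabilities are summable, so $\|\hat f_n-f\|\to0$ almost surely by the Borel--Cantelli lemma. Equicontinuity of $\F$ makes the convergence uniform. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prp:small}}

\emph{Step 1: the moment equations.} Define polynomials $F_i$ and numbers $c_j$ by the expansions at $t=0$
\[
\frac{e^{ty}}{\eE e^{tZ}}=\sum_{i\ge0}F_i(y)\frac{t^i}{i!},\qquad \frac{\eE e^{tZ'}}{\eE e^{tZ}}=1+\sum_{j\ge2}c_j\frac{t^j}{j!}.
\]
The second series has no linear term because both noises are zero--mean. The polynomial $F_i$ has degree $i$. For $i,j\le m$, its coefficients and the $c_j$ are bounded. Moreover,
\[
\eE F_i(y+Z)=y^i,\qquad \eE F_i(y+Z')=y^i+\sum_{j=2}^i\binom ijc_jy^{i-j}.
\]
Put $\eta:=\delta+\tau^s$, $q_\alpha:=(\eE U^\alpha-\eE V^\alpha)/\alpha!$, and
\[
P:=\sum_{2\le|\alpha|\le m}q_\alpha\partial^\alpha,\qquad Q_i:=f^i-g^i-\sum_{j=2}^i\binom ijc_jg^{i-j}.
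\]
Taylor's theorem gives $\eE f^i(x+U)-\eE f^i(x+V)=P(f^i)(x)+O(\tau^s)$. Applying the hypothesis to $F_i$, we obtain
\begin{equation}\label{eq:momeq}
\|P(f^i)+\eE Q_i(\cdot+V)\|\lesssim\eta,\qquad1\le i\le m.
\end{equation}

\emph{Step 2: removal of the average over $V$.} Let
\[
\lambda:=\|f-g\|+\sum_{2\le|\alpha|\le m}|q_\alpha|+\sum_{j=2}^m|c_j|.
\]
We may assume $\tau\le1$ and $\lambda>0$, since otherwise there is nothing to prove. Then $\lambda\lesssim1$, $\|Q_i\|\lesssim\lambda$, and $\|Q_i\|_{C^s}\lesssim1$.

Partition $\D$ into cubes of side $\rho\asymp\lambda^{1/s}$, and approximate $Q_i$ on each by its Taylor polynomial of degree $m$. Equivalence of norms on polynomials gives, for $|\alpha|=j\le m$,
\[
\|\partial^\alpha Q_i\|\lesssim\rho^{-j}\|Q_i\|+\rho^{s-j}\lesssim\lambda^{1-j/s}.
\]
Expanding $Q_i(x+V)$ in (\ref{eq:momeq}) and using $\eE V=0$ therefore yields
\begin{equation}\label{eq:momeq2}
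\|P(f^i)+Q_i\|\lesssim\eta+\lambda\sum_{j=2}^m(\tau^s/\lambda)^{j/s}.
\end{equation}

\emph{Step 3: passage to a limit.} Suppose the proposition is false. Then there is a sequence of instances with $\eta/\|f-g\|\to0$. Along it $\eta/\lambda\to0$, $\tau\to0$, and $q_\alpha\to0$, and the right side of (\ref{eq:momeq2}) is $o(\lambda)$. For $i=1$ this says
\[
\|f-g+Pf\|=o(\lambda).
\]
In particular $\|f-g\|\to0$, so $f-g\to0$ uniformly on $\D$ by equicontinuity.

By the Arzel\`a--Ascoli theorem, pass to a subsequence along which $f\to f_*$ in $C^m(\D)$, $q_\alpha/\lambda\to q^*_\alpha$, and $c_j/\lambda\to c_j^*$. Let $P_*:=\sum q_\alpha^*\partial^\alpha$. Then $(f-g)/\lambda\to-P_*f_*$ in $\mathbf L^2(\D)$, and hence $(f^i-g^i)/\lambda\to-if_*^{i-1}P_*f_*$. Divide (\ref{eq:momeq2}) by $\lambda$ and take the limit. By linearity, every polynomial $F$ of degree at most $m$ satisfies
\begin{equation}\label{eq:rigid}
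P_*\big(F(f_*)\big)=F'(f_*)\,P_*f_*+\sum_{j=2}^m\frac{c_j^*}{j!}F^{(j)}(f_*).
\end{equation}
Both sides are continuous, so this holds at every point of $\D$.

\emph{Step 4: rigidity.} Suppose $P_*\neq0$, and let $k\in[2,m]$ be its order. For $x\in\D$, evaluate (\ref{eq:rigid}) at $x$ with $F(y)=(y-f_*(x))^k$. The result is
\[
k!\sum_{|\alpha|=k}q_\alpha^*\,(\nabla f_*(x))^\alpha=c_k^*.
\]
Since $m\ge2$, the Hessian of $f_*$ is non--singular somewhere in $\D$. By the inverse function theorem, $\nabla f_*(\D)$ has non--empty interior. A non--zero homogeneous polynomial of positive degree cannot be constant on an open set. Thus $P_*=0$.

It follows that $\|f-g\|/\lambda\to0$. Also, (\ref{eq:rigid}) with $F(y)=y^2,\ldots,y^m$ in turn gives $c_2^*=\cdots=c_m^*=0$. Every term in the definition of $\lambda$ is therefore $o(\lambda)$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prp:large}}

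We shall divide by two transforms which may have zeros. The following standard estimate permits this.

\begin{lemma}\label{lem:div}
If $A,E$ are entire functions on $\cC$ and $E(0)=1$, then
\[
\max_{|z|\le R}|A(z)|\le\max_{|z|=2R}|A(z)E(z)|\cdot\max_{|z|=2R}|E(z)|^3.
\]
\end{lemma}

\begin{IEEEproof}
By subharmonicity, the mean of $\log|E|$ on the circle $|z|=2R$ is non--negative. The mean of its negative part $\log^-|E|$ is thus at most $\log\max|E|$. On this circle $\log|A|\le\log\max|AE|+\log^-|E|$. Bound $\log|A|$ inside by its Poisson integral, whose kernel is at most $3$ for $|z|\le R$.
\end{IEEEproof}

Let $J:=\lfloor\kappa\log(1/\delta)\rfloor$, where the constant $\kappa>0$ is chosen below. We may assume that $\delta$ is small, so that $J$ is large. The constant in factors $C^J$ changes from line to line but does not depend on $\kappa$. We fix $\kappa$ so that all of the finitely many such factors satisfy $\delta C^J\le\sqrt\delta$.

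For compactly supported $h$ and $\xi\in\cC^d$, write
\[
\L[h](\xi):=\int h(x)e^{\xi\cdot x}dx,\qquad u(\xi):=\eE e^{-\xi\cdot U},\qquad v(\xi):=\eE e^{-\xi\cdot V}.
\]
Then $\L[\eE h(\cdot+U)]=u\,\L[h]$.

\emph{Step 1: removal of the noise.} Summing the exponential series gives, for $t\in\cC$,
\[
\big\|\eE e^{tZ}\,\eE e^{tf(\cdot+U)}-\eE e^{tZ'}\,\eE e^{tg(\cdot+V)}\big\|\le\delta e^{2c|t|}.
\]
Outside $[-\frac34,\frac34]^d$ we have $f(x+U)=g(x+V)=0$. Restricting the norm to that part of $\D$ shows that $|\eE e^{tZ}-\eE e^{tZ'}|\lesssim\delta e^{2c|t|}$. Hence the entire function
\[
A(\xi,t):=\L\big[\eE e^{tf(\cdot+U)}-\eE e^{tg(\cdot+V)}\big](\xi)=\sum_{j\ge1}\frac{t^j}{j!}\big(u\L[f^j]-v\L[g^j]\big)(\xi)
\]
satisfies $|A(\xi,t)\,\eE e^{tZ}|\lesssim\delta e^{C(|t|+|\xi|)}$. Lemma~\ref{lem:div} in the variable $t$ gives $|A(\xi,t)|\le\delta C^J$ for $|t|\le J$ and $|\xi|\le2J$. By Cauchy's estimate and $j!\le J^j$,
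\begin{equation}\label{eq:powers}
\big|u\L[f^j]-v\L[g^j]\big|(\xi)\le\delta C^J,\qquad1\le j\le J,\quad|\xi|\le2J.
\end{equation}

\emph{Step 2: a spike at the peak.} Let $y_0:=\max\{\max f,\max g\}$. By (\ref{eq:peak}), $\gamma/4\le y_0\le a$. Fix an integer $q>(d+s)/2$ and let $N:=\lfloor(J-2)/q\rfloor$. For $y\in[-a,y_0]$, write $y_0-y=(y_0+a)\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and define the Jackson--type kernel
\[
H(y):=y^2\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^{2q}.
\]
Since $(\sin N\vartheta/\sin\vartheta)^2$ is a polynomial of degree $N-1$ in $\sin^2\vartheta$, $H$ is a polynomial of degree at most $J$, and $H(0)=0$. On $[-a,y_0]$ it satisfies
\begin{equation}\label{eq:H}
0\le H(y)\lesssim\big(1+J\sqrt{y_0-y}\big)^{-2q},\qquad H(y)\gtrsim1\quad\mbox{if }y_0-y\le\frac1{CJ^2}.
\end{equation}
As $H$ is bounded on $[-a,0]$, its coefficients are at most $C^J$. So (\ref{eq:powers}) implies
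\begin{equation}\label{eq:spike}
\big|u\L[H(f)]-v\L[H(g)]\big|(\xi)\le\delta C^J,\qquad|\xi|\le2J.
\end{equation}
We have $u(0)=v(0)=1$ and, because the errors are zero--mean, $\nabla u(0)=\nabla v(0)=0$. Taking the value and, by Cauchy's estimate, the gradient at $\xi=0$ in (\ref{eq:spike}), we get
\begin{equation}\label{eq:bary}
\Big|\int\big(H(f)-H(g)\big)dx\Big|+\Big|\int x\big(H(f)-H(g)\big)dx\Big|\le\delta C^J.
\end{equation}

One of the two fields attains $y_0$, and its second derivatives are bounded. By (\ref{eq:H}), one of $\int H(f)$ and $\int H(g)$ is $\gtrsim J^{-d}$. By (\ref{eq:bary}), both are. Let $S_f,S_g$ be random vectors with densities proportional to $H(f),H(g)$. By (\ref{eq:peak}) and (\ref{eq:H}), the density of $S_f$ is $\lesssim J^d(1+J|x-x_f|)^{-2q}$, and likewise for $S_g$. Therefore the zero--mean vectors
\[
U_*:=\eE S_g-S_g,\qquad V_*:=\eE S_f-S_f
\]
satisfy $\eE|U_*|^s,\eE|V_*|^s\lesssim J^{-s}$. Also, (\ref{eq:bary}) gives $|\eE S_f-\eE S_g|\le\delta C^J$.

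\emph{Step 3: exchange of the kernels.} For $1\le i\le m$, let
\[
W_i:=\L[f^i]\,\L[H(g)]-\L[g^i]\,\L[H(f)].
\]
Then
\[
uW_i=\big(u\L[f^i]-v\L[g^i]\big)\L[H(g)]-\L[g^i]\big(u\L[H(f)]-v\L[H(g)]\big).
\]
By (\ref{eq:powers}) and (\ref{eq:spike}), $|uW_i|\le\delta C^J$ for $|\xi|\le2J$. Lemma~\ref{lem:div}, applied on each complex line through the origin, gives $|W_i|\le\delta C^J$ for $|\xi|\le J$.

Now consider $\Delta_i(x):=\eE f^i(x+U_*)-\eE g^i(x+V_*)$. Its transform is
\[
\L[\Delta_i](\xi)=\L[f^i]\,\L[H(g)]\,\frac{e^{-\xi\cdot\eE S_g}}{\int H(g)}-\L[g^i]\,\L[H(f)]\,\frac{e^{-\xi\cdot\eE S_f}}{\int H(f)}.
\]
For $|\xi|\le J$, Step 2 shows that the two fractions are at most $C^J$ in modulus and differ by at most $\delta C^J$. Hence $|\L[\Delta_i]|\le\delta C^J\le\sqrt\delta$ there. In particular, this bounds the Fourier transform of $\Delta_i$ at all frequencies up to $J$.

Let $K$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals $1$ near the origin, and let $K_J:=J^dK(J\cdot)$. Fourier inversion gives $\|K_J*\Delta_i\|_\infty\lesssim J^d\sqrt\delta$. All moments of $K$ of positive order vanish and $\|\Delta_i\|_{C^s}\lesssim1$, so $\|\Delta_i-K_J*\Delta_i\|_\infty\lesssim J^{-s}$. Thus $\|\Delta_i\|\lesssim J^{-s}$ for $1\le i\le m$.

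Finally, apply Proposition~\ref{prp:small} with the location errors $U_*,V_*$ and with no noise. It gives $\|f-g\|\lesssim J^{-s}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prp:id}}

Taking $x$ far away gives $p_Z=p_{Z'}$. A compactly supported probability measure can be cancelled from a convolution identity between compactly supported measures, since all the transforms are entire. So $f(x+U)$ and $g(x+V)$ have the same distribution. If $\mu,\nu$ are the distributions of $-U,-V$, then
\[
F(f)*\mu=F(g)*\nu\qquad\mbox{for all continuous $F$ with }F(0)=0.
\]
The maximum of $f$ is positive, since it is attained only once. Take $F(y)=\max(y,0)^j$, divide both sides by their common integral, and let $j\to\infty$. The normalized $F(f)$ converge weakly to a point mass, and the normalized $F(g)$ converge along a subsequence. Hence $\mu=\rho*\nu$ for a compactly supported probability measure $\rho$.

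Cancelling $\nu$ gives $g=f*\rho$ and $g^2=f^2*\rho$. Thus $f(x-w)$ has zero variance under $\rho(dw)$, and $f(\cdot-w)=g$ for every $w$ in the support of $\rho$. A non--zero compactly supported function has no period, so $\rho$ is a point mass. It sits at $0$ because $\mu$ and $\nu$ are zero--mean. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the lower bounds for $\Fp$. We use Le Cam's two--point bound \cite[Ch.~2]{Ts}: if the distributions of the data under two hypotheses with fields $f_+,f_-$ are within total variation distance $\frac12$, the minimax integrated MSE is $\gtrsim\|f_+-f_-\|^2$.

Fix a smooth radial bump $f_0$, supported in $\{|x|\le\frac18\}$, with $\|f_0\|_{C^s}\le\frac12\min(a,L)$ and a unique non--degenerate maximum at $0$. Choose $\gamma_0$ so that $f_0(x)\le f_0(0)-2\gamma_0|x|^2$ on $\D$. Let $\mathcal Q:=[\frac14,\frac12]\times[-\frac12,\frac12]^{d-1}$. Then $f_0+h\in\Fp$ whenever $h$ is supported in $\mathcal Q$ and $\|h\|_{C^s}$ is below a small constant. Below, $\kappa>0$ is a small constant and $e_1$ is the first coordinate vector.

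\emph{Part (i), first term.} This is the usual regression bound. Take $U=0$ and an even noise density whose square root is smooth and supported in $[-b,b]$. A shift of this density by $z$ has squared Hellinger distance $O(z^2)$ from it. Add to $f_0$ order $h^{-d}$ disjoint bumps in $\mathcal Q$, of width $h\asymp n^{-1/(2s+d)}$ and heights $\pm\kappa h^s$. Changing one sign moves the distribution of the data by $O(\kappa^2nh^{2s+d})=O(\kappa^2)$ in squared Hellinger distance. Assouad's lemma \cite[Thm.~2.12]{Ts} gives $R_n^{\mathrm{or}}\gtrsim h^{2s}\asymp r^2$.

\emph{Part (i), second term.} Let $\sigma>0$ and $k:=\lceil\log n\rceil+k_0$, with $k_0$ a large constant. Divide an interval of length $\ell:=\sigma/8$ into $2k$ cells of length $\rho:=\ell/(2k)$, with centers $z_1,\ldots,z_{2k}$. We claim that some $t\in[-1,1]^{2k}$ has at least $k$ coordinates equal to $\pm1$ and makes the points $z_j^\pm:=z_j\pm\rho t_j/4$ satisfy
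\begin{equation}\label{eq:pte}
\sum_j(z_j^+)^i=\sum_j(z_j^-)^i,\qquad0\le i\le k-2.
\end{equation}

To see this, consider the unit sphere in the space of vectors $(F(1),\ldots,F(2k))$, where $F$ is a polynomial of degree at most $k-2$. Each of its points has at most $k-2$ zero coordinates. By compactness there is an $\omega>0$ such that each has at least $k$ coordinates of modulus at least $\omega$. Divide by $\omega$ and clip every coordinate to $[-1,1]$. This defines $t$ as an odd continuous function on a sphere of dimension $k-2$. The differences of the two sides of (\ref{eq:pte}), for $1\le i\le k-2$, are odd in $t$. By the Borsuk--Ulam theorem they have a common zero, which proves the claim.

Fill $[\frac14,\frac12]$ with $\lfloor1/(4\ell)\rfloor$ adjacent translates of this block of cells. Let $\zeta\ne0$ be smooth and supported in $(-\frac14,\frac14)$. Let $\chi\neq0$ be a smooth function of $x'=(x_2,\ldots,x_d)$ supported in $[-\frac12,\frac12]^{d-1}$, with $\chi=1$ if $d=1$. Define
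\[
f_\pm(x):=f_0(x)+\kappa\rho^s\chi(x')\sum_j\zeta\big((x_1-z_j^\pm)/\rho\big),
\]
where $j$ runs over the cells of all blocks. Every bump stays in its cell, and $f_\pm\in\Fp$. In at least half of the cells, the bumps of $f_+$ and $f_-$ are disjoint. Hence $\|f_+-f_-\|^2\gtrsim\rho^{2s}\asymp(\sigma/\log n)^{2s}$.

Take $Z=0$, and let $U$ be $e_1$ times a sum of $k$ independent uniform variables on $[-\sigma/k,\sigma/k]$. The density $p$ of this sum satisfies $\|p^{(k-1)}\|_\infty\le(k/\sigma)^k$. Fix $x$ and a measurable $F$ with $|F|\le1$, and put $G(w):=F(\kappa\rho^s\chi(x')\zeta(w/\rho))-F(0)$. Then $\int|G|\le\rho$. The bumps of each field are disjoint translates of one another and $f_0=0$ on $\mathcal Q$, so
\[
\eE F(f_+(x+U))-\eE F(f_-(x+U))=\int G(w)\sum_j\big[p(w+z_j^+-x_1)-p(w+z_j^--x_1)\big]dw.
\]
Only $O(1)$ blocks contribute, because $p$ is supported in $[-\sigma,\sigma]$. In each of them, expand $p$ to degree $k-2$ about the midpoint of the block. The polynomial part cancels by (\ref{eq:pte}). The contribution of the block is therefore at most
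\[
\rho\cdot4k\cdot\Big(\frac k\sigma\Big)^k\frac{(\ell/2)^{k-1}}{(k-1)!}=4k\,\frac{(k/16)^k}{k!}\le4k\Big(\frac e{16}\Big)^k.
\]
The total variation distance for $n$ samples is thus $O(n4^{-k})$, which is at most $\frac12$ for large $k_0$. The two--point bound completes part (i).

\emph{Part (ii).} By part (i) we may assume that $n$ is large and $\sigma>0$. Let $k:=\lceil2/\epsilon\rceil$, $\rho:=\sigma/k$, and $w_j:=(j-k/2)\rho$. Let $U=w_je_1$ with probability $2^{-k}\binom kj$ for $0\le j\le k$. Let the noise have a smooth even density $p_Z$ supported in $[-b,b]$. With $\chi\ne0$ now a smooth function supported in $\mathcal Q$, put
\[
f_\pm(x):=f_0(x)\pm\kappa\rho^s\chi(x)\sin(\pi x_1/\rho).
\]
Then $f_\pm\in\Fp$ and $\|f_+-f_-\|^2\gtrsim\rho^{2s}$.

Fix $x$ and $y$, let $A:=\kappa\rho^s\sin(\pi(x_1+w_0)/\rho)$, and define
\[
G(w):=p_Z\big(y-(f_0+A\chi)(x+we_1)\big)-p_Z\big(y-(f_0-A\chi)(x+we_1)\big).
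\]
The sine changes sign from each $w_j$ to the next. The two conditional densities of $Y$ given $X=x$ therefore differ at $y$ by $2^{-k}\sum_j\binom kj(-1)^jG(w_j)$. This is a $k$th finite difference of a function with uniformly bounded $k$th derivative, so it is $O(\rho^k)=O(n^{-2})$. The total variation distance for $n$ samples is $O(1/n)$, and the two--point bound applies.

\emph{Part (iii).} With hidden thresholds, the distribution of the data depends only on $\eE[cB|X=x]=\eE f(x+U)$. This function is within $O(\sigma^2)$ of $f$. The first coordinate of (\ref{eq:series}) does not use the thresholds, and $2c$ times it estimates this function with integrated MSE $O(r^2)$. This gives the upper bound.

For the lower bound, let $U=\pm\kappa\sigma e_1$ with equal probabilities and let $g:=\eE f_0(\cdot+U)$. The function $g-f_0$ is even and has second derivatives of size $O(\kappa^2)$, so $g\in\Fp$. By Taylor's theorem, $\|g-f_0\|\gtrsim\sigma^2$. The field $f_0$ with error $U$ and the field $g$ with no error produce the same distribution of the data. Hence $R_n^{\mathrm{hid}}\gtrsim\sigma^4$, and part (i) supplies the term $r^2$. \hfill$\blacksquare$

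\subsection{Proof of Proposition~\ref{prp:need}}

Part (i): Let $\zeta$ be a small smooth bump supported in $\{|x|<\sigma/2\}$, with a unique non--degenerate maximum. Let $f_w:=\zeta(\cdot-we_1)+\zeta(\cdot+we_1)$. With $Z=0$, compare the field $f_\sigma$ under equiprobable errors $\pm\frac\sigma2e_1$ with the field $f_{\sigma/2}$ under equiprobable errors $\pm\sigma e_1$. In both cases the sample at $x$ equals $0$ or $\sum_w\zeta(x-we_1)$ with probability $\frac12$ each, where $w$ runs over $\pm\sigma/2$ and $\pm3\sigma/2$.

Part (ii): Let $f\in\F$ equal the cone $\kappa|x-3e_1|$ on $[-2,2]^d$. Let $U$ be uniform on the sphere of radius $\tau:=\kappa'\sigma$, and let $g:=\eE f(\cdot+U)\in\F$. Here $\kappa,\kappa'$ are small constants. For $d\ge2$ the Laplacian of the cone is bounded away from $0$ on $\D$, so $\|g-f\|\gtrsim\tau^2$.

Let $Z$ have density proportional to $(b^2/4-z^2)_+^{10}$, and let $W$ be independent of $Z$ and distributed as $\kappa\,e_1\cdot U$. Compare the field $f$ with error $U$ and noise $Z$ against the field $g$ with no error and noise $Z+W$. Given $X=x$, the variable $Y-g(x)$ is $Z+W_x$ in the first case, where $W_x:=f(x+U)-g(x)$, and $Z+W$ in the second.

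The linear part of $W_x$ has the distribution of $W$, since $|\nabla f|=\kappa$. By the symmetry of $U$, the first three moments of $W_x$ and $W$ agree to within $O(\tau^4)$. Consider a point of $[-b/2,b/2]$ at distance $w\ge C\tau$ from the endpoints. The two densities there are $\asymp w^{10}$, and by Taylor's theorem they differ by $O(\tau^4w^6)$. The remaining points have probability $O(\tau^{11})$. The squared Hellinger distance for $n$ samples is therefore $O(n\tau^8)$, which is small if $\kappa'$ is small. The two--point bound gives the claim. \hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:concl}

Under location uncertainty, the equivalence between binary and infinite precision sensing found in \cite{WI} fails for hidden thresholds and is restored by revealing them. One bit per sensor then carries enough information about the higher conditional moments to undo an unknown blur. For a localized field with a unique peak, this holds even when the blur does not shrink.

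Several questions remain. (i) The exact logarithmic factor is not determined when $\sigma$ tends to zero more slowly than every power of $n$. (ii) The constant in Proposition~\ref{prp:small} comes from compactness and is not explicit. (iii) We give no efficient algorithm for minimizing (\ref{eq:crit}). (iv) The minimax rate with revealed thresholds over all of $\F$, which includes nearly flat and nearly conical fields, is open in general.

\begin{thebibliography}{99}

\bibitem{WI} Y.~Wang and P.~Ishwar, ``Non--parametric field estimation with randomly deployed, noisy, binary sensors,'' arXiv:0706.0685, 2007. Journal version: \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

\bibitem{MI} E.~Masry and P.~Ishwar, ``Field estimation from randomly located binary noisy sensors,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{NCV} A.~Nordio, C.-F.~Chiasserini, and E.~Viterbo, ``Performance of linear field reconstruction techniques with noise and uncertain sensor locations,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

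\bibitem{K} A.~Kumar, ``On bandlimited signal reconstruction from the distribution of unknown sampling locations,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

\bibitem{MK} A.~Mallick and A.~Kumar, ``Bandlimited field reconstruction from samples obtained at unknown random locations on a grid,'' arXiv:1611.10211, 2016.

\bibitem{DHQ} A.~Delaigle, P.~Hall, and P.~Qiu, ``Nonparametric methods for solving the Berkson errors--in--variables problem,'' \emph{J. Roy. Statist. Soc. B}, vol.~68, 2006.

\bibitem{Me10} A.~Meister, ``Nonparametric Berkson regression under normal measurement error and bounded design,'' \emph{J. Multivariate Anal.}, vol.~101, 2010.

\bibitem{Sch} S.~M.~Schennach, ``Regressions with Berkson errors in covariates: A nonparametric approach,'' \emph{Ann. Statist.}, vol.~41, 2013.

\bibitem{LW} L.~Wang, ``Estimation of nonlinear models with Berkson measurement errors,'' \emph{Ann. Statist.}, vol.~32, 2004.

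\bibitem{SH} S.~M.~Schennach and Y.~Hu, ``Nonparametric identification and semiparametric estimation of classical measurement error models without side information,'' \emph{J. Amer. Statist. Assoc.}, vol.~108, 2013.

\bibitem{Ch} A.~Chesher, ``The effect of measurement error,'' \emph{Biometrika}, vol.~78, 1991.

\bibitem{EZ} K.~S.~Evdokimov and A.~Zeleneev, ``Simple estimation of semiparametric models with measurement errors,'' preprint, 2023.

\bibitem{So} T.~M.~Souders, D.~R.~Flach, C.~Hagwood, and G.~L.~Yang, ``The effects of timing jitter in sampling systems,'' \emph{IEEE Trans. Instrum. Meas.}, vol.~39, 1990.

\bibitem{XLTK} G.~Xu, H.~Liu, L.~Tong, and T.~Kailath, ``A least--squares approach to blind channel identification,'' \emph{IEEE Trans. Signal Process.}, vol.~43, 1995.

\bibitem{Me07} A.~Meister, ``Deconvolving compactly supported densities,'' \emph{Math. Methods Statist.}, vol.~16, 2007.

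\bibitem{LML} A.~Lewbel, D.~McFadden, and O.~Linton, ``Estimating features of a distribution from binomial data,'' \emph{J. Econometrics}, vol.~162, 2011.

\bibitem{Ts} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
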